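# THE MAXIMUM DEVIATION OF THE HISTOGRAM FOR OVERLAPPING SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** From one sequence of independent, identically distributed, integer-valued random variables with span 1 and finite third moment, form $k$ sums of $n$ consecutive terms, starting $s$ terms apart. Suppose $k/[\sqrt n(\log n)^3]\to\infty$ and $ks/n\to\infty$. We find the joint limit laws for the location and size of the largest excess of the empirical histogram over the probability histogram, throughout the range $1\le s\le n$. The limit law of Diaconis and Freedman for independent sums persists if and only if $s\gg\sqrt n\log n$. As $s$ decreases through $\sqrt{n\log n}$, the law of the location passes from the normal to Chernoff's distribution. For $s\ll\sqrt n/\log n$, the size has the limit law of the one-sided Kolmogorov–Smirnov statistic for a normal sample with known variance and estimated mean.

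## 1. Introduction.

A histogram of many long sums looks like the normal curve. Freedman (1977) and Diaconis and Freedman (1980) studied the sampling error in this picture when every sum is built from fresh terms. The second paper shows that the largest excess of the empirical histogram over the probability histogram has a double-exponential size and a normal location. Sums met in practice, such as running totals, often share most of their terms. How much sharing does the theorem tolerate, and where does the largest excess go when there is more?

To set this up, let $X_1,X_2,\dots$ be independent, identically distributed and integer-valued, with mean $\mu$ and variance $\sigma^2$. Assume

$$\text{g.c.d.}\{i-j:\ P(X_1=i)>0,\ P(X_1=j)>0\}=1,\qquad E|X_1|^3<\infty. \tag{1.1}$$

Write $S_m=X_1+\cdots+X_m$. Choose an integer $s$ with $1\le s\le n$, called the *stride*, and form the sums

$$W_t=S_{ts+n}-S_{ts},\qquad t=0,\dots,k-1. \tag{1.2}$$

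They are independent when $s=n$, and are the ordinary moving sums when $s=1$. Let $N_j$ count the $t$ with $W_t=j$, and let $p_j=P(S_n=j)$. Then $EN_j=kp_j$, whatever the stride. We study

$$M=\max_j\,(N_j-kp_j) \tag{1.3}$$

and an index $L$ at which the maximum is attained. Ties may be broken in any way.

Both $k$ and $s$ depend on $n$. The growth conditions are

$$n\to\infty,\qquad \frac{k}{\sqrt n(\log n)^3}\to\infty,\qquad T=\frac{ks}{n}\to\infty. \tag{1.4}$$

Put $\ell=\log n$, and define positive constants by

$$\lambda=\frac{k}{\sigma\sqrt{2\pi n}},\qquad b^2=\ell-2\log\ell+\log(2\sigma^2),\qquad \rho^2=\frac{\sqrt{8\pi n}}{\sigma s}. \tag{1.5}$$

Thus $\lambda$ is about the expected count in a central cell, and $\rho$ measures the overlap.

Here are the limiting objects. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. From a Brownian bridge $B^0$, form

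$$D(u)=B^0(\Phi(u))-\varphi(u)\int_{-\infty}^\infty B^0(\Phi(x))\,dx. \tag{1.6}$$

This Gaussian process has covariance

$$K(u,v)=\Phi(\min(u,v))-\Phi(u)\Phi(v)-\varphi(u)\varphi(v). \tag{1.7}$$

In particular, $D(0)$ is normal with variance $\frac14-\frac1{2\pi}$. Let $B$ be a two-sided standard Brownian motion with $B(0)=0$. For $\beta\ge0$, let $V_\beta$ have density

$$h_\beta(y)=E\left[\frac{\varphi(y)e^{\beta B(y)}}{\int\varphi(v)e^{\beta B(v)}\,dv}\right]. \tag{1.8}$$

So $V_0$ is standard normal. Let $V$ have Chernoff's (1964) distribution, which is the law of the point maximizing $B(v)-v^2$. Let $P(G\le x)=\exp(-e^{-x})$. Take $V_\beta$, $V$, $G$ and $D$ to be independent, and write $\Rightarrow$ for convergence in distribution.

**(1.9) Theorem.** *Assume (1.1) and (1.4). Put $L^*=(L-n\mu)/(\sigma\sqrt n)$ and $M^*=M/\sqrt\lambda$. Below, $\alpha,\beta,\gamma$ are finite and nonnegative.*

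*(a) If $\rho^2\ell\to\alpha^2$, then*
$$\big(\sqrt{\ell/2}\,L^*,\ \sqrt\ell\,(M^*-b)\big)\Rightarrow\big(V_0,\ G+\alpha D(0)\big).$$

*(b) If $\rho^2\ell\to\infty$ and $\rho^2\sqrt{\ell/\pi}\to\beta^2$, then*
$$\big(\sqrt{\ell/2}\,L^*,\ (M^*-b)/\rho\big)\Rightarrow\big(V_\beta,\ D(0)\big).$$

*(c) If $\rho^2\sqrt\ell\to\infty$ and $\rho^2/\ell\to0$, then*
$$\left(\Big(\frac{s\ell}{32\sigma^2n^2}\Big)^{1/3}(L-n\mu),\ (M^*-b)/\rho\right)\Rightarrow\big(V,\ D(0)\big).$$

*(d) If $\ell/\rho^2\to\gamma^2$, then $(L^*,M^*/\rho)$ converges in distribution to the location and size of the almost surely unique maximum of*
$$D(u)+\gamma e^{-u^2/4}.$$

Every sequence of strides has a subsequence falling under one of the four cases. Table 1 displays the possibilities.

**TABLE 1.** *Limit laws in theorem (1.9).*

| stride | location | size |
|---|---|---|
| $s\gg\sqrt n\log n$ | normal | double-exponential |
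| $s\sim c\sqrt n\log n$ | normal | double-exponential plus normal |
| $\sqrt{n\log n}\ll s\ll\sqrt n\log n$ | normal | normal |
| $s\sim c\sqrt{n\log n}$ | density $h_\beta$, $\beta>0$ | normal |
| $\sqrt n/\log n\ll s\ll\sqrt{n\log n}$ | Chernoff | normal |
| $s\sim c\sqrt n/\log n$ | argmax of $D(u)+\gamma e^{-u^2/4}$ | max of the same |
| $s\ll\sqrt n/\log n$ | argmax of $D$ | max of $D$ |

The first line is the limit law of Diaconis and Freedman. Its two halves fail at different strides.

**(1.10) Corollary.** *Assume (1.1) and (1.4). Then $\sqrt\ell\,(M^*-b)\Rightarrow G$ if and only if $s/(\sqrt n\log n)\to\infty$. And $\sqrt{\ell/2}\,L^*\Rightarrow V_0$ if and only if $s/\sqrt{n\log n}\to\infty$.*

So their limit law can be obtained from slightly more than $n(\log n)^4$ summands in all. Independent sums satisfying (1.4) use more than $n^{3/2}(\log n)^3$.

At the other end of the table, take $s=1$ and $k/n\to\infty$. Then $\sigma M/\sqrt{2k}\Rightarrow\max D$. The process $D$ is the limiting empirical process for a normal sample with known variance and estimated mean: see Darling (1955) and Durbin (1973). Thus the maximum error in the *histogram* of moving sums behaves like the maximum error in the *distribution function* of an independent sample.

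Section 2 splits $N_j-kp_j$ into a rough part and a continuous part, and explains the table informally. Section 3 approximates the two parts. The theorem is proved in section 4, and the corollary in section 5.

Conditions (1.1) and (1.4) are those of Diaconis and Freedman, apart from $T\to\infty$. That condition says that the data contain many disjoint sums. It follows from the others except in case (d) with $\gamma=0$.

Several pieces of the picture have precedents. Wschebor (1992) showed that the occupation measure of normalized small Brownian increments tends to the normal law; León and Rouault (2019) treat its large deviations and give further references. For density estimates from a continuously observed process, Castellana and Leadbetter (1986) found limiting covariances given by integrals of the kind in (3.4). The passage from double-exponential to normal maxima, through a convolution, was found for stationary Gaussian sequences by Mittal and Ylvisaker (1975). Liu and Wu (2010) study maximum deviations of density estimates for a fixed time series. The random density inside (1.8) is known in physics as the "toy model": see Le Doussal and Monthus (2003). We know of no earlier treatment of $L$ or $M$ for overlapping sums.

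## 2. A Heuristic Argument.

We begin with an exact decomposition into a martingale and its compensator, a device used for density estimates by Wu and Mielniczuk (2002). Let $f_m(x)=P(S_m=x)$. For $t\ge-1$, let $\mathcal F_t$ be generated by the $X_i$ with $i\le ts+n$. Put

$$H_t=S_{ts+n-s}-S_{ts},\qquad q_{tj}=f_s(j-H_t)=P(W_t=j\mid\mathcal F_{t-1}),\qquad \Lambda_j=\sum_{t<k}q_{tj}. \tag{2.1}$$

Then

$$Z_j=\frac{N_j-kp_j}{\sqrt\lambda}=U_j+\rho Y_j,\quad\text{where}\quad U_j=\frac{N_j-\Lambda_j}{\sqrt\lambda},\quad Y_j=\frac{\Lambda_j-kp_j}{\rho\sqrt\lambda}. \tag{2.2}$$

Let $u_j=(j-n\mu)/(\sigma\sqrt n)$. Define $Y(u)$ by $Y(u_j)=Y_j$ and linear interpolation. From (1.5),

$$\rho^2\lambda=\frac{2k}{\sigma^2s},\qquad \frac{\rho^2}{\lambda}=\frac{4\pi}{T}. \tag{2.3}$$

The rest of this section is informal, and the proofs do not use it. The $U_j$ should resemble independent normal variables with variances $e^{-u_j^2/2}$. The process $Y$ should resemble $D$, and be independent of the $U_j$. Near the point $u$, the largest $U_j$ is about $\sqrt\ell\,e^{-u^2/4}$. So we are maximizing

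$$\sqrt\ell\,e^{-u^2/4}+\rho D(u),$$

perturbed by double-exponential noise of size $1/\sqrt\ell$.

When $\rho$ is of order $\sqrt\ell$ or more, this gives (d). For smaller $\rho$, the maximum is near 0. On an interval of length $\delta$ around 0, three effects compete:

- the curvature, of size $\sqrt\ell\,\delta^2$;
- the Brownian oscillation of $\rho D$, of size $\rho\sqrt\delta$;
- the noise, of size $1/\sqrt\ell$.

Curvature against noise gives a normal location. Curvature against Brownian motion gives Chernoff's distribution. All three balance when $\rho^2$ is of order $1/\sqrt\ell$. The constant $\rho D(0)$ does not move the location, but it affects the size as soon as $\rho^2$ is of order $1/\ell$.

The main difficulty is the independence, because $U$ and $Y$ are made from the same summands. We will set aside a vanishing fraction of the summands. Their effect on $Y$ is negligible, yet they supply the randomness which determines the extremes of $U$.

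## 3. Probability Approximations.

The main results of this section are (3.10), on $Y$, and (3.15), on $U$. Conditions (1.1) and (1.4) are in force throughout, and $n$ is large. The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line.

Let $g_m$ be the normal density with mean $m\mu$ and variance $m\sigma^2$. Let $\chi$ be the characteristic function of $X_1$. We use two standard consequences of (1.1), for which see Petrov (1975, chapters I and VII):

$$\sup_{x\in\mathbb Z}|f_m(x)-g_m(x)|\le C/m,\qquad |\chi(\theta)|\le e^{-c\theta^2}\ \text{ for }|\theta|\le\pi. \tag{3.1}$$

In particular, $f_m\le C/\sqrt m$.

Two sums of $n$ terms, with exactly $n-m$ terms in common, have joint probabilities

$$Q_m(i,j)=E[f_m(i-S_{n-m})f_m(j-S_{n-m})].$$

For $0<x\le1$, let $\psi_x$ be the standard bivariate normal density with correlation $1-x$:

$$\psi_x(u,v)=\frac1{2\pi\sqrt{x(2-x)}}\exp\Big[-\frac{(u-v)^2}{4x}-\frac{(u+v)^2}{4(2-x)}\Big].$$

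**(3.2) Lemma.** *For $1\le m\le n$ and all $i,j$,*
$$|\sigma^2nQ_m(i,j)-\psi_{m/n}(u_i,u_j)|\le C\sqrt n/m.$$

*Proof.* Put $F(x)=g_m(i-x)g_m(j-x)$. If $S'$ is normal with the mean and variance of $S_{n-m}$, then $\sigma^2nEF(S')=\psi_{m/n}(u_i,u_j)$. So we must show that $|Q_m(i,j)-EF(S')|\le C/(m\sqrt n)$.

Suppose $m>n/2$. By (3.1), $|Q_m(i,j)-EF(S_{n-m})|\le Cn^{-3/2}$. Also $|F'''|\le Cn^{-5/2}$. Replace the summands of $S_{n-m}$ by normal ones, one at a time. By Taylor's theorem, the total error is at most $Cn^{-3/2}$.

Suppose $m\le n/2$. By (3.1),
$$\sum_x|f_m(i-x)f_m(j-x)-F(x)|\le C/m,\qquad f_{n-m}\le C/\sqrt n.$$
So $Q_m(i,j)$ is within $C/(m\sqrt n)$ of $\sum_xf_{n-m}(x)F(x)$. Since $\sum_xF(x)\le C/\sqrt m$, replacing $f_{n-m}$ by $g_{n-m}$ costs at most $C/(n\sqrt m)$. Finally, $g_{n-m}F$ is unimodal and bounded by $C/(m\sqrt n)$. Its sum over the integers is therefore within $C/(m\sqrt n)$ of its integral. □

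From the formula for $\psi_x$, uniformly in $u$ and $v$,

$$\psi_x\le Cx^{-1/2},\qquad|\partial\psi_x/\partial x|\le Cx^{-3/2}. \tag{3.3}$$

The derivative of the bivariate normal distribution function with respect to the correlation is the density (Plackett, 1954). Integrating this identity gives

$$\int_0^1[\psi_x(u,v)-\psi_1(u,v)]\,dx=K(u,v). \tag{3.4}$$

This is how distribution functions enter a problem about histograms.

Now let $r=\lfloor\sqrt s\rfloor$. Call the last $r$ summands of each $W_t$ *reserved*. These $k$ groups of summands are disjoint. Let $\mathcal G$ be the σ-field generated by the unreserved summands.

**(3.5) Lemma.** *Suppose $s\le n^{2/3}$.*

*(a) For all $u,v$, $\ |EY(u)Y(v)-K(u,v)|\le C(n^{-1/6}+1/T)$.*

*(b) If also $s\ge n^{1/3}$, then for all $u$, $\ E[Y(u)-E(Y(u)\mid\mathcal G)]^2\le Cn^{-1/12}$.*

*Proof.* It suffices to treat the grid points, since $K$ is Lipschitz and $Y$ is piecewise linear.

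Claim (a). Complete $H_t$ and $H_{t'}$ to sums of $n$ terms, using two fresh independent copies of $S_s$. This shows that
$$Eq_{ti}q_{t'j}=Q_{m(t-t')}(i,j),\qquad\text{where } m(a)=\min\{n,(|a|+1)s\}.$$
Also $p_ip_j=Q_n(i,j)$. By (2.3),
$$EY_iY_j=\frac s{2n}\sum_{|a|<n/s}\Big(1-\frac{|a|}k\Big)\,\sigma^2n\,[Q_{m(a)}(i,j)-Q_n(i,j)].$$
By (3.2), replacing $\sigma^2n[Q_{m(a)}-Q_n]$ by $\psi_{m(a)/n}-\psi_1$ costs at most $C\ell/\sqrt n$. By (3.3), deleting $|a|/k$ then costs at most $C/T$. What remains is a Riemann sum for (3.4), with mesh $\epsilon=s/n$. By (3.3) again, its error is at most
$$C\sqrt\epsilon+C\epsilon\int_\epsilon^1x^{-3/2}dx\le C\sqrt\epsilon\le Cn^{-1/6}.$$

Claim (b). Resample the reserved summands in $H_{t'}$. This shows that
$$E\big[E(q_{tj}\mid\mathcal G)\,E(q_{t'j}\mid\mathcal G)\big]=Q_{m'}(j,j),$$
where $n-m'$ is the number of unreserved summands common to $H_t$ and $H_{t'}$. With $m=m(t-t')$, we have $0\le m'-m\le2rn/s$. The quantity to be bounded equals
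$$\frac s{2kn}\sum_{|t-t'|<n/s}\sigma^2n\,[Q_m(j,j)-Q_{m'}(j,j)].$$
Put $x=m/n$. By (3.2) and (3.3), each term of the sum is at most
$$C\sqrt n/m+C\min\{x^{-1/2},(r/s)x^{-3/2}\}.$$
The minimum is decreasing in $x$, and its integral over $(0,\infty)$ is $4\sqrt{r/s}$. So the total is at most $C\ell/\sqrt n+C\sqrt{r/s}\le Cn^{-1/12}$. □

We turn to fourth moments. Let $\nu=\lceil n/(2s)\rceil$, so that $n/2\le\nu s\le n$. Cut $\{0,\dots,k-1\}$ into consecutive blocks of length $\nu$, the last possibly shorter. There are at most $2T+1$ blocks. Write $Y=\sum_aY^a$, where $Y^a$ comes from the terms $q_{tj}-p_j$ with $t$ in block $a$. Each $Y^a$ has mean 0. Blocks whose numbers differ by 3 or more involve disjoint sets of summands.

**(3.6) Lemma.**

*(a) For every stride and every integer $d\ge1$, $\ \sum_jE(Y_{j+d}-Y_j)^4\le Cd^2/\sqrt n$.*

*(b) If $s\le n/4$, then for all $u$, $v$ and $a$,*
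$$EY^a(u)^4\le\frac C{T^2},\qquad E[Y^a(u)-Y^a(v)]^4\le\frac{C(u-v)^2}{T^2},\qquad E[Y(u)-Y(v)]^4\le C(u-v)^2.$$

*Proof.* By stationarity, consider a block $0\le t<\nu'$, with $\nu'\le\nu$. Put $F(x)=f_s(x+d)-f_s(x)$ and $\Delta_j=\sum_{t<\nu'}F(j-H_t)$. The main step is to show that

$$\sum_jE\Delta_j^4\le Cn^{3/2}d^2/s^4. \tag{3.7}$$

Let $R_t=H_0-H_t$. As $t$ runs through the block, the summands which leave $H_t$ are distinct from those which enter, because $\nu s\le n$. So $R_t$ is a random walk whose steps have characteristic function $|\chi|^{2s}$. Changing variables,
$$\sum_j\Delta_j^4=\sum_x\Big[\sum_tF(x+R_t)\Big]^4.$$
Take $t_1\le t_2\le t_3\le t_4$, with gaps $a_1,a_2,a_3$. By Fourier inversion, $\sum_xE\prod_iF(x+R_{t_i})$ equals
$$\frac1{(2\pi)^3}\int_{[-\pi,\pi]^3}\hat F(\theta_1)\hat F(\theta_2-\theta_1)\hat F(\theta_3-\theta_2)\hat F(-\theta_3)\prod_{i=1}^3|\chi(\theta_i)|^{2sa_i}\,d\theta.$$
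Here
$$|\hat F(\theta)|\le\omega(\theta)e^{-cs\|\theta\|^2},\qquad \omega(\theta)=|e^{id\theta}-1|,$$
and $\|\theta\|$ is the distance from $\theta$ to $2\pi\mathbb Z$. Since $\theta_2^2\le2\theta_1^2+2\|\theta_2-\theta_1\|^2$, the four exponential factors have product at most $\exp(-c's\sum\theta_i^2)$, where $c'=c/3$. Put
$$\tau(\theta)=\sum_{a=1}^\nu e^{-c'sa\theta^2}\le\min\Big\{\nu,\frac1{c's\theta^2}\Big\},\qquad I_p=\int_{-\pi}^\pi\omega(\theta)^p\tau(\theta)\,d\theta.$$
Summing over $t_1$ and the gaps,
$$\sum_jE\Delta_j^4\le C\nu\int_{-\pi}^\pi\tau(\theta)\Big[\int_{-\pi}^\pi\omega(\theta')\omega(\theta-\theta')\tau(\theta')\,d\theta'\Big]^2d\theta.$$
The function $\omega$ is even and subadditive, so the inner integral is at most $I_2+\omega(\theta)I_1$. Since $I_1^2\le I_0I_2$, the whole expression is at most $C\nu I_0I_2^2$. Now $I_0\le C\sqrt{\nu/s}$. Also $I_2\le Cd/s$, because $\omega(\theta)\le\min\{2,d|\theta|\}$. This proves (3.7).

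The same computation with $F=f_s$ and $\omega=1$ gives the bound $C\nu I_0^3$. So for that $F$, (3.7) holds with $d^2$ replaced by $n$.

Next, suppose $s\le n/4$. All the $H_t$ in the block contain the sum $S^\circ=S_{n-s}-S_{(\nu-1)s}$, which has at least $n/4$ terms. Thus $\Delta_j=\Delta'_{j-S^\circ}$, where the sequence $\Delta'$ is independent of $S^\circ$. By (3.1), for either choice of $F$,
$$E\Delta_j^4\le Cn^{-1/2}\sum_iE(\Delta_i')^4=Cn^{-1/2}\sum_iE\Delta_i^4.$$

Centering and dividing by $\rho\sqrt\lambda$ multiplies these fourth moments by at most $Cs^4/(nT)^2$. This gives the first two bounds in (b) at the grid points, and they extend by linear interpolation. For every stride, it also gives
$$\sum_jE(Y^a_{j+d}-Y^a_j)^4\le Cd^2/(\sqrt n\,T^2).$$
Finally, if $\xi_a$ has mean 0 and is determined by block $a$, then $E(\sum\xi_a)^4\le CT\sum E\xi_a^4$. To see this, split the sum into three sums of independent terms. Claim (a) and the last bound in (b) follow. □

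For a set $I$ of integers, $\sum_{j\in I}N_j$ is a sum of $k$ variables with values in $[0,1]$. Each has mean $P(S_n\in I)$, and is correlated with at most $3n/s$ of them. The same is true with $\Lambda_j$ in place of $N_j$. Hence

$$\operatorname{Var}\sum_{j\in I}N_j\ \text{ and }\ \operatorname{Var}\sum_{j\in I}\Lambda_j\ \text{ are at most }\ \frac{3kn}s\,P(S_n\in I). \tag{3.8}$$

**(3.9) Lemma.** *For any strides, $\sup_u|Y(u)|=O_P(1)$. Moreover, for each $\epsilon>0$,*
$$\lim_{A\to\infty}\limsup_nP\Big\{\sup_{|u|\ge A}|Y(u)|>\epsilon\Big\}=0.$$

*Proof.* Let $\bar Y_{hj}$ be the average of the $Y_i$ over the dyadic interval of $2^h$ integers containing $j$. By Jensen's inequality,
$$\sup_j|\bar Y_{h+1,j}-\bar Y_{hj}|^4\le2^{-h}\sum_i(Y_{i+2^h}-Y_i)^4.$$
By (3.6a), the right side has mean at most $C2^h/\sqrt n$. Fix $0<\eta\le1$, and choose $h$ with $\eta/2<2^h/\sqrt n\le\eta$. Adding the $L^4$ norms over the levels below $h$ gives
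$$E\sup_j|Y_j-\bar Y_{hj}|^4\le C\eta.$$
Next apply (3.8) to each dyadic interval of level $h$ which meets $\{j:|u_j|\ge A\}$, and add. For $A\ge0$, this gives
$$E\sup_{|u_j|\ge A}\bar Y_{hj}^2\le C\eta^{-2}P\{|S_n-n\mu|\ge(A\sigma-1)\sqrt n\}.$$
For the first assertion, take $A=0$ and $\eta=1$. For the second, take $\eta$ small and then $A$ large. □

For $\delta>0$, define the magnified process
$$B_n(v)=\frac{Y(\delta v)-Y(0)}{\sqrt{\delta\varphi(0)}}.$$

**(3.10) Proposition.** *Suppose $s\le n^{2/3}$.*

*(a) $Y\Rightarrow D$ in the space of continuous functions vanishing at infinity, with the sup norm.*

*(b) Suppose $\delta\to0$, $\delta\ge1/\ell$ and $\delta T\to\infty$. Then $(Y(0),B_n)\Rightarrow(D(0),B)$, where $B$ is independent of $D(0)$. The topology for $B_n$ is uniform convergence on compact sets.*

*Proof.* Tightness on compact sets follows from (3.6b) and Kolmogorov's criterion. In (a), lemma (3.9) extends it to the whole line.

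The covariances converge by (3.5a). Indeed, in (b) the error in (3.5a) is $o(\delta)$. So the covariance of $B_n$ tends to that of $B$, by (1.7). And $EY(0)B_n(v)=O(\sqrt\delta)$, because $K$ is Lipschitz.

It remains to check normality. A fixed linear combination of the variables in question is a sum of $O(T)$ block terms. By (3.6b), each term has fourth moment $O(T^{-2})$. As in Hoeffding and Robbins (1948), delete the last two of every $\lceil\sqrt T\rceil$ consecutive terms. The deleted part has variance $O(T^{-1/2})$. The remaining runs are independent, and their fourth moments add up to $O(T^{-1/2})$. Lyapunov's theorem completes the proof. □

We also record the maximal inequality which follows from the last bound in (3.6b), by theorem 12.2 of Billingsley (1968). If $s\le n/4$, then for positive $x$ and $y$,

$$P\Big\{\sup_{|u|\le x}|Y(u)-Y(0)|>y\Big\}\le Cx^2/y^4. \tag{3.11}$$

We now take up the rough part $U$. By (3.1), $kp_j/\lambda=e^{-u_j^2/2}+O(n^{-1/2})$ uniformly in $j$. So (2.3) and (3.9) give

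$$\sup_j|\Lambda_j/\lambda-e^{-u_j^2/2}|\to0\quad\text{in probability.} \tag{3.12}$$

Let $J=\{j:|j-n\mu|\le n^2\}$.

**(3.13) Lemma.** *For any strides:*

*(a) $\sup_{j\notin J}|Z_j|\to0$ in probability.*

*(b) Fix $A\ge0$. With probability tending to one, $|U_j|\le8e^{-A^2/4}\sqrt\ell$ for all $j\in J$ with $|u_j|\ge A$.*

*Proof.* By (3.8) and Chebyshev's inequality, $\sum_{j\notin J}EZ_j^2=O(n^{-3/2})$. This proves (a).

For $|\theta|\le1$ and $0\le q\le1$, we have $1+q(e^\theta-1)\le\exp(q\theta+q\theta^2)$. Successive conditioning gives
$$E\exp[\theta(N_j-\Lambda_j)-\theta^2\Lambda_j]\le1.$$
Take $\epsilon=2e^{-A^2/4}$ and $\theta=\pm\epsilon^{-1}\sqrt{\ell/\lambda}$. Then
$$P\{|U_j|>4\epsilon\sqrt\ell,\ \Lambda_j\le\epsilon^2\lambda\}\le2n^{-3}.$$
Sum over $J$, and use (3.12). □

The next lemma uses the method of soft local times, due to Popov and Teixeira (2015). We apply it to the reserved summands only. Put
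$$H_t^*=S_{ts+n-r}-S_{ts},\qquad q^*_{tj}=f_r(j-H_t^*).$$

**(3.14) Lemma.** *The $X_i$ can be realized on a space which also carries the following:*

- *independent rate-one Poisson processes $\Pi_j$, $j\in\mathbb Z$, jointly independent of $\mathcal G$;*
- *independent standard exponential variables $e_t$, jointly independent of the $X_i$.*

*This can be done so that, for all $j$,*
$$N_j=\Pi_j(\Gamma_j),\qquad\text{where }\ \Gamma_j=\sum_{t<k}e_tq^*_{tj}.$$

*Proof.* Start with the unreserved summands and an independent family $(\Pi_j)$. We generate the reserved groups in order. At stage $t$, the value of $H^*_t$ is known, because it involves only unreserved summands and earlier groups.

Run each $\Pi_j$ onward from its current position, at speed $q^*_{tj}$. Stop them all when the first one jumps. Let $e_t$ be the time elapsed, and let $W_t$ be the index of the process which jumped. Using auxiliary randomness, draw group $t$ from the conditional law of $(X_1,\dots,X_r)$ given $S_r=W_t-H^*_t$.

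The speeds add up to 1. So, given $\mathcal G$ and the earlier stages, $e_t$ is standard exponential, and $W_t$ is independent of $e_t$ with law $(q^*_{tj})_j$. Hence group $t$ has the required law, and is independent of $e_t$ and the past. By the strong Markov property, the unused parts of the $\Pi_j$ are again independent Poisson processes, independent of everything revealed so far. The induction can therefore continue. Each stage uses exactly one jump, and that jump belongs to $\Pi_{W_t}$. □

Write $\bar\Phi=1-\Phi$.

**(3.15) Proposition.** *Suppose $\rho^2=O(\ell)$. There are pairs $U_j^-\le U_j^+$, independent over $j$ and jointly independent of $\mathcal G$, with these properties.*

*(a) With probability tending to one, $U_j^-\le U_j\le U_j^+$ for all $j\in J$.*

*(b) Fix $A>1$. For either sign, uniformly in $|u_j|\le A$ and $1/A\le w/\sqrt\ell\le A$,*
$$P(U_j^\pm>w)=[1+o(1)]\,\bar\Phi\big(we^{u_j^2/4}\big).$$

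*Proof.* We first compare $\Gamma_j$ with $\Lambda_j$. The hypothesis forces $s\ge n^{1/3}$ eventually, so $\eta=\max f_r\le Cn^{-1/12}$. Note that $E(q^*_{tj}\mid\mathcal F_{t-1})=q_{tj}$. For $|\theta|\eta\le\frac12$,
$$E\big[\exp(\theta e_tq^*_{tj})\mid\mathcal F_{t-1},e_0,\dots,e_{t-1}\big]=E\big[(1-\theta q^*_{tj})^{-1}\mid\mathcal F_{t-1}\big]\le\exp(\theta q_{tj}+2\theta^2\eta q_{tj}).$$
Therefore $E\exp[\theta(\Gamma_j-\Lambda_j)-2\theta^2\eta\Lambda_j]\le1$. The choices $\theta=\pm\sqrt{\ell/(\eta\lambda)}$ give
$$P\{|\Gamma_j-\Lambda_j|>7\sqrt{\eta\lambda\ell},\ \Lambda_j\le2\lambda\}\le2n^{-3}.$$

Put $\epsilon_n=(\ell^3/\lambda)^{1/4}$, which tends to 0 by (1.4), and put
$$\Delta=\epsilon_n\lambda/\ell=\sqrt{\lambda\ell}/\epsilon_n.$$
By (3.9), $\sup_j|\Lambda_j-kp_j|=O_P(\sqrt{\lambda\ell})$. Using (3.12), we conclude that with probability tending to one,

$$|\Gamma_j-\Lambda_j|\le\sqrt\lambda/\ell\quad\text{and}\quad|\Gamma_j-kp_j|\le\Delta\quad\text{for all }j\in J. \tag{3.16}$$

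Let $\tilde\Pi_j(x)=[\Pi_j(x)-x]/\sqrt\lambda$ and $a_j=\max\{0,kp_j-\Delta\}$. Define
$$\xi_j=\tilde\Pi_j(a_j),\qquad\zeta_j=\frac1\ell+\sup_{0\le x\le2\Delta}|\tilde\Pi_j(a_j+x)-\xi_j|,\qquad U_j^\pm=\xi_j\pm\zeta_j.$$
These are functions of $\Pi_j$ alone, which gives the independence assertions. Since $U_j=\tilde\Pi_j(\Gamma_j)+(\Gamma_j-\Lambda_j)/\sqrt\lambda$, claim (a) follows from (3.16).

For (b), note that $\zeta_j$ is independent of $\xi_j$, and its law does not depend on $j$. By Doob's inequality, for $0<\theta\le1$ and $y>0$,
$$P(\zeta_j>1/\ell+y)\le2\exp(-\theta\sqrt\lambda\,y+2\Delta\theta^2).$$
Fix any $\kappa>0$. The choices $\theta=\kappa\sqrt{\ell/\lambda}$ and $\theta=\kappa\ell/\sqrt\lambda$ give, respectively,
$$P(\sqrt\ell\,\zeta_j>\ell^{-1/2}+y)\le2e^{-\kappa y+2\kappa^2\epsilon_n},\qquad P(\zeta_j>1)\le2n^{-\kappa/2+2\kappa^2\epsilon_n}.$$
Since $\kappa$ is arbitrary, $\exp(\pm C\sqrt\ell\,\zeta_j)\to1$ in $L^1$ for every $C$, and $P(\zeta_j>1)$ tends to 0 faster than any power of $n$.

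By Cramér's theorem (Feller, 1971, section XVI.7), a Poisson variable with mean $a\to\infty$ exceeds $a+z\sqrt a$ with probability $[1+o(1)]\bar\Phi(z)$, provided $0\le z=o(a^{1/6})$. For nonintegral $a$, compare with the neighboring integers. Here $\sqrt\ell=o(\lambda^{1/6})$ by (1.4), and $a_j/\lambda=e^{-u_j^2/2}[1+o(1/\ell)]$. So, uniformly in $|y|\le1$,
$$P(\xi_j>w+y)=[1+o(1)]\,\bar\Phi\big((w+y)e^{u_j^2/4}\big).$$
The ratio of this normal tail to $\bar\Phi(we^{u_j^2/4})$ lies between $\exp(\pm C\sqrt\ell\,|y|)$. Put $y=\mp\zeta_j$, and integrate over the event $\{\zeta_j\le1\}$. The complementary event is negligible, because $\bar\Phi(we^{u_j^2/4})\ge n^{-C}$. □

## 4. Proof of theorem (1.9).

We will use repeatedly the relations

$$e^{-b^2/2}=\frac\ell{\sigma\sqrt{2n}},\qquad b\sim\sqrt\ell,\qquad\bar\Phi(z)\sim\varphi(z)/z\ \text{ as }z\to\infty. \tag{4.1}$$

The first lemma finds the envelope of the $U_j$.

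**(4.2) Lemma.** *Suppose $\rho^2=O(\ell)$. Let $I$ be a fixed interval of positive length, bounded or not. Then*
$$\ell^{-1/2}\max\{U_j:\ j\in J,\ u_j\in I\}\to\sup_{u\in I}e^{-u^2/4}\quad\text{in probability.}$$

*Proof.* By (3.13b), we may take $I$ bounded. For fixed $y>0$, (3.15b) gives
$$\log P(U_j^\pm>y\sqrt\ell)=-\tfrac12\ell\,[y^2e^{u_j^2/2}+o(1)].$$
Any fixed subinterval contains on the order of $\sqrt n$ grid points. So the sum of these probabilities over $u_j\in I$ tends to 0 if $y$ is above the claimed limit, and to $\infty$ if $y$ is below it. Use the union bound for $U^+$, independence for $U^-$, and (3.15a). □

The next lemma confines the maximum to a central zone in cases (a), (b) and (c). Given $\delta$, put
$$v_j=u_j/\delta,\qquad Z_j'=\frac{Z_j-b-\rho Y(0)}{\sqrt\ell\,\delta^2}.$$

**(4.3) Lemma.** *Suppose $\delta\to0$, $\ell\delta^2\ge1$ and $\rho^2=O(\ell\delta^3)$. Then*
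$$\lim_{R\to\infty}\limsup_nP\Big\{\sup_{|v_j|>R}Z_j'>-R^2/16\Big\}=0.$$

*Proof.* Here $\rho=o(\sqrt\ell)$. By (3.9), (3.13a) and (4.2),
$$\sup_{|u_j|\ge1}Z_j\le[e^{-1/4}+o_P(1)]\sqrt\ell.$$
So the supremum of $Z'_j$ over $|u_j|\ge1$ tends to $-\infty$ in probability.

It remains to show that, except with small probability when $R$ is large,

$$U_j^+\le b-\sqrt\ell\,u_j^2/8\quad\text{and}\quad\rho|Y_j-Y(0)|\le\sqrt\ell\,u_j^2/16\qquad\text{for }R\delta<|u_j|<1. \tag{4.4}$$

For $|u|\le1$ and large $n$,
$$(b-\sqrt\ell\,u^2/8)\,e^{u^2/4}\ge b(1-u^2/7)\,e^{u^2/4}\ge be^{u^2/12}.$$
By (3.15b) and (4.1), the first inequality in (4.4) fails at $j$ with probability at most $C\sqrt{\ell/n}\,\exp(-\ell u_j^2/13)$. Since $\sqrt\ell\,\delta\ge1$, the sum over $j$ is at most
$$C\int_{|x|>R}e^{-x^2/13}dx+o(1).$$

Consider the second inequality. If $s>n/4$, then $\rho\le Cn^{-1/4}$, and (3.9) suffices. Otherwise, apply (3.11) to each shell $x<|u|\le2x$, where $x=2^hR\delta$ and $h=0,1,\dots$. The chance of failure in that shell is at most
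$$C\rho^4/(\ell^2x^6)\le C(2^hR)^{-6}.$$
The sum over $h$ is at most $CR^{-6}$. □

In each case we locate $L$ as Diaconis and Freedman did, by comparing the maxima to the left and right of a fixed point $y$. If these two maxima converge jointly, and their limits are almost surely unequal, then the rule for breaking ties does not matter.

*Proof of (a) and (b).* In case (a), set $\beta=0$. Take $\delta=\sqrt{2/\ell}$. Then $\rho^2=O(\ell^{-1/2})=O(\ell\delta^3)$, so (4.3) applies. Put $x_j=\sqrt\ell\,(U_j-b)$ and $\beta_n=\rho(\ell/\pi)^{1/4}$, so that $\beta_n\to\beta$. By (2.2),

$$\sqrt\ell\,(Z_j-b)=2Z_j'+\rho\sqrt\ell\,Y(0),\qquad 2Z'_j=x_j+\beta_nB_n(v_j). \tag{4.5}$$

For a bounded interval $I$ of positive length, let $m_n(I)$ be the maximum of $x_j$ over $v_j\in I$. Define $m_n^\pm(I)$ in the same way from $U^\pm_j$. For fixed $x$ and bounded $v_j$,
$$(b+x/\sqrt\ell)^2e^{u_j^2/2}=b^2+2x+v_j^2+o(1).$$
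So (3.15b) and (4.1) give
$$P(U_j^\pm>b+x/\sqrt\ell)=[1+o(1)]\,\frac{e^{-x}\varphi(v_j)}{\sigma\sqrt n\,\delta}.$$
The $v_j$ are spaced $1/(\sigma\sqrt n\,\delta)$ apart. By independence,

$$P\{m_n^\pm(I)\le x\}\to\exp\Big[-e^{-x}\int_I\varphi(v)\,dv\Big]. \tag{4.6}$$

The ordered variables $m_n^-(I)\le m_n^+(I)$ have the same limit law, so their difference tends to 0 in probability. Hence $m_n(I)=m_n^+(I)+o_P(1)$. For disjoint intervals, the $m_n^+(I)$ are independent of each other, and jointly independent of $\mathcal G$.

In case (a) with $\alpha=0$, lemma (3.9) shows that $\beta_nB_n$ and $\rho\sqrt\ell\,Y(0)$ are uniformly $o_P(1)$. These terms may then be deleted from the argument which follows.

In the other cases, $c/\ell\le\rho^2\le C$. So $n^{1/3}\le s\le n^{2/3}$, and $\delta T\to\infty$ by (2.3). Thus (3.10b) applies. By (3.5b), $Y(0)$ and each $B_n(v)$ differ by $o_P(1)$ from $\mathcal G$-measurable variables. Since $B_n$ is tight, it follows that $(Y(0),B_n)$ is asymptotically independent of any finite collection of the $m_n(I)$.

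Now cut a bounded interval $I$ into short intervals $I_i$, and choose $y_i\in I_i$. The maximum of $2Z'_j$ over $v_j\in I$ differs from
$$\max_i\,[m_n(I_i)+\beta_nB_n(y_i)]$$
by at most the largest oscillation of $\beta_nB_n$ on an $I_i$. Given $(D(0),B)$, the limit of the displayed variable has distribution function
$$\exp\Big[-e^{-x}\sum_ie^{\beta B(y_i)}\int_{I_i}\varphi(v)\,dv\Big],$$
by (4.6). Refine the partition, using the tightness of $B_n$. The maxima of $2Z_j'$ over disjoint bounded intervals then converge jointly with $(Y(0),B_n)$. Given $(D(0),B)$, their limits are independent, with distribution functions
$$\exp[-e^{-x}\Theta(I)],\qquad\text{where }\ \Theta(I)=\int_I\varphi(v)e^{\beta B(v)}dv.$$
By (4.3), and because $\Theta(\mathbb R)<\infty$, this extends to the half-lines $(-\infty,y]$ and $(y,\infty)$.

Call the two limits $m'$ and $m''$. They are almost surely unequal, and direct integration gives
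$$P\{m''<m'\le x\mid D(0),B\}=\frac{\Theta((-\infty,y])}{\Theta(\mathbb R)}\,\exp[-e^{-x}\Theta(\mathbb R)].$$
In case (a), the right side is $\Phi(y)\exp(-e^{-x})$, and (4.5) gives the result. In case (b), let $x\to\infty$ and average over $B$. This shows that $(v_L,Y(0))\Rightarrow(V_\beta,D(0))$, with independent components. By (4.5), $(M^*-b)/\rho=Y(0)+o_P(1)$. □

*Proof of (c).* Define $\delta$ by $\delta^3=16\varphi(0)\rho^2/\ell$. Then
$$\rho\sqrt{\delta\varphi(0)}=\tfrac14\sqrt\ell\,\delta^2,\qquad\sigma\sqrt n\,\delta=\Big(\frac{32\sigma^2n^2}{s\ell}\Big)^{1/3}.$$
The hypotheses say that $\delta\to0$ and $\kappa=\ell\delta^2/4\to\infty$. Also $s\le n^{2/3}$, and $T/\ell^2\to\infty$ by (2.3). So (3.10b), (3.15) and (4.3) all apply. We have
$$4Z_j'=\sqrt\ell\,(U_j-b)/\kappa+B_n(v_j).$$

For fixed $x$ and bounded $v_j$,
$$(b+x\kappa/\sqrt\ell)^2e^{u_j^2/2}=b^2+2\kappa[x+v_j^2+o(1)].$$
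Hence
$$P(U_j^\pm>b+x\kappa/\sqrt\ell)=\sqrt{\ell/n}\,\exp\{-\kappa[x+v_j^2+o(1)]\}.$$
The number of $v_j$ in a fixed bounded interval of positive length is of order $\delta\sqrt n=e^{o(\kappa)}\sqrt{n/\ell}$. Arguing as in (4.2), for every such interval $I$,
$$\max_{v_j\in I}\sqrt\ell\,(U_j-b)/\kappa\to-\inf_{v\in I}v^2\quad\text{in probability.}$$
Cut $I$ into short intervals, and use the tightness of $B_n$. This gives
$$\max_{v_j\in I}4Z_j'=\sup_{v\in I}\,[B_n(v)-v^2]+o_P(1).$$
Now apply (3.10b) and (4.3). The suprema of $4Z_j'$ over $v_j\le y$ and over $v_j>y$ converge, jointly with $Y(0)$, to the corresponding suprema of $B(v)-v^2$. The latter are independent of $D(0)$.

We use lemma 2.6 of Kim and Pollard (1990): a continuous Gaussian process on the line, whose increments between distinct points all have positive variance, almost surely attains its supremum at no more than one point. So the two limiting suprema are almost surely unequal, unless $y$ is an atom of $V$. Therefore $(v_L,Y(0))\Rightarrow(V,D(0))$. Finally,
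$$(M^*-b)/\rho=Y(0)+O_P(\sqrt\ell\,\delta^2/\rho)=Y(0)+O_P(\sqrt\delta).\qquad\square$$

*Proof of (d).* Here $\rho^2\ge c\ell$, so $s\le n^{2/3}$ and (3.10a) applies. We claim that for every half-line $I$,

$$\sup_{u_j\in I}Z_j/\rho=\sup_{u\in I}\,[Y(u)+\gamma e^{-u^2/4}]+o_P(1). \tag{4.7}$$

The supremum on the right is nonnegative. By (3.13a), it is therefore enough to prove (4.7) with $j$ restricted to $J$.

If $\gamma=0$, then $\max_J|U_j|/\rho\to0$ in probability, by (3.13b) with $A=0$. Together with (3.9), this gives (4.7).

If $\gamma>0$, then $\rho^2=O(\ell)$. Given $\epsilon>0$, cut $I$ into finitely many intervals, one of them unbounded. By tightness, this can be done so that both $Y(u)$ and $\gamma e^{-u^2/4}$ oscillate by less than $\epsilon$ on each piece, with probability at least $1-\epsilon$ for large $n$. Apply (4.2) to each piece. This proves (4.7).

By (1.6), $D$ integrates to 0. It is not identically zero, so $D(u)+\gamma e^{-u^2/4}$ has a positive supremum. This supremum is attained, because the process vanishes at infinity.

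Next, $K$ is the covariance of the family $1\{\xi\le u\}+\varphi(u)\xi$, where $\xi$ is standard normal. The indicator of a bounded interval of positive length is not almost everywhere affine. So all increments of $D$ have positive variance, and the maximum is unique by the lemma of Kim and Pollard. The result follows from (3.10a) and (4.7), applied to $(-\infty,y]$ and $(y,\infty)$. □

## 5. Conditions on the Stride.

To show that the thresholds in (1.10) are exact, we need to know that $V_\beta$ is not standard normal for $\beta>0$. In fact, no change of scale makes it normal.

**(5.1) Proposition.** *Let $\beta>0$. The density $h_\beta$ is even, and there is a positive, finite constant $c_\beta$ such that*
$$h_\beta(y)\sim c_\beta\exp\big(-\tfrac12y^2+\tfrac12\beta^2|y|\big)\quad\text{as }|y|\to\infty.$$

*Proof.* Evenness follows from the symmetry of $B$ under reflection of time. Let $y\ge0$, and write $v^+=\max(v,0)$. By the Cameron–Martin formula, weighting by $\exp[\beta B(y)-\frac12\beta^2y]$ adds $\beta\min(v^+,y)$ to $B(v)$. So
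$$h_\beta(y)=\varphi(y)e^{\beta^2y/2}\,E\left[\Big(\int\varphi(v)\exp\{\beta B(v)+\beta^2\min(v^+,y)\}\,dv\Big)^{-1}\right].$$
The expectation decreases with $y$. At $y=0$, Jensen's inequality bounds it by $\int\varphi(v)e^{\beta^2|v|/2}dv<\infty$. Its limit is positive, because $\int\varphi(v)\exp\{\beta B(v)+\beta^2v^+\}\,dv$ is almost surely finite. □

*Proof of corollary (1.10).* The two conditions on $s$ say that $\rho^2\ell\to0$ and that $\rho^2\sqrt\ell\to0$, respectively. Their sufficiency follows from (1.9a) and (1.9b), by passing to subsequences.

Suppose $\rho^2\ell$ does not tend to 0. Then some subsequence falls under (a) with $\alpha>0$, or under (b), (c) or (d). In the first event, the limit $G+\alpha D(0)$ has a larger variance than $G$. In the others, $M^*/\rho$ has a nondegenerate limit after centering. For (d), this is so because the limit is finite and at least $D(0)$. Since $\rho\sqrt\ell\to\infty$, the sequence $\sqrt\ell\,(M^*-b)$ is then not tight.

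Suppose $\rho^2\sqrt\ell$ does not tend to 0. Then some subsequence falls under (b) with $\beta>0$, or under (c) or (d). In the first event, the limit of $\sqrt{\ell/2}\,L^*$ is not normal, by (5.1). In the others, the limiting location is nonzero with positive probability, since the limiting process may be larger at 1 than at 0. The scale of $L^*$ is then of larger order than $\ell^{-1/2}$, so $\sqrt{\ell/2}\,L^*$ is not tight. □
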